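# A SHORT PROOF OF THE INFINITE IMBALANCE LIMIT FOR WEIGHTED AND PENALIZED LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the majority class grows without bound, the slope of a logistic regression depends on the minority class only through its mean vector. Owen [8] proved this, and Li, Bellotti and Adams [7] extended it to weighted and penalized likelihoods. Their method establishes separately that a maximizer exists, that its intercept is small and that its slope is bounded. We obtain all three facts from one elementary inequality. The weighted theorem then follows by rearranging the score equation, under the original hypotheses and with the sharp error term $O(1/N)$, where $N$ is the size of the majority class. We also give short proofs of the lasso and ridge results, which need no overlap between the classes.

## 1. Introduction.

In credit scoring and fraud detection, logistic regression is often fitted to a few cases of one class and very many of the other. Owen [8] studied the limit in which the minority class is fixed and the majority class grows. He found that the fitted slope exponentially tilts the majority distribution until its mean equals the minority mean. Li, Bellotti and Adams [7] showed that neither weighting nor penalizing the likelihood restores any further information about the minority class. They call two results their main theorem: Theorem 2, for weights, and Theorem 4, for the lasso. We prove both, together with their shrinkage law (Theorem 3) and the ridge versions.

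The difficulty lies in confining the maximizer, uniformly in $N$. We do this by comparing the likelihood with its value at one explicit point, using
$$\log(1+he^t)\ \ge\ h\max(t,0),\qquad 0<h\le 1.$$
With $h$ chosen suitably, the majority term contributes a hinge function exactly twice as steep as the linear term of the likelihood. The two combine into an absolute value, which confines the intercept and the slope together. No result from the literature on class imbalance is used in the proofs.

Section 2 sets up the model and reviews the earlier arguments. Section 3 contains the proofs, with the weighted theorem proved in full in Section 3.1. Section 4 gives an example in which the error term is attained.

## 2. Logistic regression under infinite imbalance.

This section fixes the notation and hypotheses, and then describes the existing proofs and what we take from them.

### 2.1. The weighted likelihood.

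Fix minority observations $x_1,\dots,x_n\in\mathbb R^p$ and weights $\omega_1,\dots,\omega_n>0$. Put
$$W=\sum_{i=1}^n\omega_i,\qquad \bar x=\frac1W\sum_{i=1}^n\omega_ix_i,\qquad z_i=x_i-\bar x,\qquad Z=X-\bar x,$$
where $X$ has the majority distribution $F_0$. For an intercept $\beta_0$ and a slope $\beta$, abbreviate
$$a=e^{\beta_0},\qquad v=e^{Z^T\beta},\qquad v_i=e^{z_i^T\beta}.$$
The log-likelihood studied in [7] is
$$l(\beta_0,\beta)=W\beta_0-\sum_{i=1}^n\omega_i\log(1+av_i)-N\,\mathbb E\log(1+av).\tag{1}$$
Unit weights give Owen's likelihood. The function $\log(1+e^t)$ is convex, with derivative in $(0,1)$. So when $\mathbb E\|Z\|<\infty$, the function $l$ is finite, concave and differentiable, with
$$\nabla_\beta l=-\sum_{i=1}^n\omega_i\frac{av_iz_i}{1+av_i}-N\,\mathbb E\frac{avZ}{1+av}.\tag{2}$$

### 2.2. The results of Owen and of Li, Bellotti and Adams.

The weighted theorem has two hypotheses, both due to Owen. We write the first in homogeneous form.

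**Definition 1.** The distribution $F_0$ *surrounds* $\bar x$ if, for some $\epsilon>0$ and $\delta\in(0,1]$,
$$\Pr\left(Z^T\beta\ge\epsilon\|\beta\|\right)\ge\delta\qquad\text{for all }\beta\in\mathbb R^p.\tag{3}$$

The second is the *tail condition*
$$\int e^{x^T\beta}(1+\|x\|)\,dF_0(x)<\infty\qquad\text{for all }\beta\in\mathbb R^p.\tag{4}$$
It gives $\mathbb Ee^{r\|Z\|}<\infty$ for every $r>0$, because $e^{r\|z\|}\le\sum_{b\in\{-r,r\}^p}e^{z^Tb}$.

Under these hypotheses, [8, Theorem 8] and [7, Theorem 2] state that the mean of $F_0$, tilted by the fitted slope, tends to $\bar x$. Their proofs share one plan. After two preliminary lemmas, existence is obtained from derivatives along rays to infinity. The intercept is then bounded using its score equation. Next the slope is bounded using a hinge minorant of the loss; the steepness of this hinge depends on the unknown intercept, so the previous step is needed first. Finally a limit is taken in the slope equation.

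We keep Owen's centering, his use of a hinge on a half-space, and his final appeal to the slope equation. The change is to fix the hinge and the comparison point in advance. This merges everything before the final step into Lemma 1 below.

### 2.3. The Poisson limit and other related work.

A second approach shifts the intercept by $\log N$, after which the likelihood converges, up to a constant, to that of a Poisson process. See Warton and Shepherd [10] and Sei [9]. Fithian and Hastie [2] develop this for a finite majority sample, and Barthelmé and Chopin [1] prove convergence of maximizers over a bounded parameter set.

To prove the present theorem in that way, one establishes convergence of the likelihoods, and coercivity and strict concavity of their limit. One then applies a convergence theorem for maximizers of concave functions, as in [6], and differentiates the limit. We make the coercivity estimate directly at finite $N$. This removes the limiting problem, its uniqueness and the convergence theorem from the argument, and it yields a rate.

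Glasserman and Li [4] treat more general losses and a random majority sample. Goldman and Zhang [5] study the sampling fluctuations of the slope, starting from Owen's bounds. The subtraction used in (7) below also appears in their Lemma 2.

## 3. Infinitely imbalanced weighted and penalized logistic regression.

We treat weights in Section 3.1 and penalties in Section 3.2. All limits are taken as $N\to\infty$ with the other data fixed, and $t_+=\max(t,0)$.

### 3.1. Infinitely imbalanced weighted logistic regression.

The proof needs one lemma. We allow $\epsilon$ to have either sign, since negative values will be useful in Section 3.2.

**Lemma 1.** *Suppose (3) holds for some $\epsilon\in\mathbb R$ and $\delta\in(0,1]$. Let $N\ge 2W/\delta$ and $h=2W/(\delta N)$. Then, for all $\alpha\in\mathbb R$ and $\beta\in\mathbb R^p$,*
$$\frac{l(\log h+\alpha,\beta)-l(\log h,0)}{W}\ \le\ \frac3\delta-\epsilon\|\beta\|-\big|\alpha+\epsilon\|\beta\|\big|.\tag{5}$$

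**Proof.** Since $0<h\le1$, convexity gives $e^{ht}\le 1-h+he^t$. Hence $\log(1+he^t)\ge ht_+$. Discard the sum in (1) and restrict the expectation to the event in (3). As $N\delta h=2W$, this gives
$$l(\log h+\alpha,\beta)\le W\log h+W\alpha-2W\big(\alpha+\epsilon\|\beta\|\big)_+.$$
On the other hand, $\log(1+h)\le h$ gives
$$l(\log h,0)\ge W\log h-(N+W)h\ge W\log h-3W/\delta.$$
Subtract, and use $2t_+=t+|t|$. $\square$

**Theorem 1.** (Theorem 2 in [7], with a rate) *Suppose $F_0$ surrounds $\bar x$ and satisfies (4). Then $l$ attains its maximum for $N\ge2W/\delta$, and every maximizer $(\hat\beta_0,\hat\beta)$ satisfies*
$$\frac{\int xe^{x^T\hat\beta}\,dF_0(x)}{\int e^{x^T\hat\beta}\,dF_0(x)}=\bar x+O(1/N).\tag{6}$$

**Proof.** Put $R=3/(\epsilon\delta)$. By the triangle inequality, the right side of (5) is negative outside the compact set $\{|\alpha|\le3/\delta,\ \|\beta\|\le R\}$. So the continuous function $l$ attains its maximum, and at any maximizer
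$$a\le he^{3/\delta}=O(1/N),\qquad v\le e^{R\|Z\|},\qquad v_i\le e^{R\|z_i\|}.$$
Divide (2) by $Na$ and add $\mathbb E[vZ]$ to obtain the identity
$$\mathbb E[vZ]+\frac{\nabla_\beta l}{Na}=a\,\mathbb E\frac{v^2Z}{1+av}-\frac1N\sum_{i=1}^n\frac{\omega_iv_iz_i}{1+av_i}.\tag{7}$$
At a maximizer the gradient vanishes, and therefore
$$\big\|\mathbb E[vZ]\big\|\le a\,\mathbb E\big[\|Z\|e^{2R\|Z\|}\big]+\frac1N\sum_{i=1}^n\omega_i\|z_i\|e^{R\|z_i\|}=O(1/N).\tag{8}$$
The left side of (6) equals $\bar x+\mathbb E[vZ]/\mathbb Ev$, and $\mathbb Ev\ge\delta$ by (3). $\square$

This completes the proof of the weighted theorem, and of Owen's theorem as a special case. The maximizer is in fact unique, although we did not need this. For $\beta\ne0$, condition (3) makes $Z^T\beta$ take each sign with positive probability. So $F_0$ is not carried by a hyperplane, and $l$ is strictly concave.

The rate passes to the slope itself.

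**Corollary 1.** *Under the hypotheses of Theorem 1, $\hat\beta=\beta_*+O(1/N)$, where $\beta_*$ depends only on $F_0$ and $\bar x$.*

**Proof.** The function $M(\beta)=\mathbb Ee^{Z^T\beta}$ is smooth by (4), and its Hessian $\mathbb E[vZZ^T]$ is positive definite by (3). By (8), $\nabla M(\hat\beta)=O(1/N)$. Any limit point $\beta_*$ of the bounded sequence $\hat\beta$ is thus the unique minimizer of $M$. On the ball $\|\beta\|\le R$ the Hessian is at least $cI$ for some $c>0$, so $c\|\hat\beta-\beta_*\|\le\|\nabla M(\hat\beta)\|$. $\square$

### 3.2. Infinitely imbalanced penalized logistic regression.

Fix $\lambda>0$. The lasso objective is $l/(W+N)-\lambda\|\beta\|_1$. With unit weights, so that $W=n$, this is Equation (21) of [7]. Equivalently, we maximize
$$l(\beta_0,\beta)-W\kappa\|\beta\|_1,\qquad\text{where }\kappa=\frac{W+N}{W}\lambda\to\infty.\tag{9}$$

#### 3.2.1. Results for the lasso.

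Every distribution satisfies (3) with some negative $\epsilon$. Lemma 1 therefore gives the shrinkage law with no assumption on $F_0$. In this generality $l$ may take the value $-\infty$.

**Theorem 2.** (Theorem 3 in [7]) *For any $F_0$, the objective (9) attains its maximum for all large $N$. Any choice of maximizers satisfies $\hat\beta\to0$ and $Ne^{\hat\beta_0}\to W$.*

**Proof.** Choose $\rho>0$ with $\Pr(\|Z\|\le\rho)\ge1/2$. Then (3) holds with $\epsilon=-\rho$ and $\delta=1/2$, so $h=4W/N$. By Lemma 1, if (9) is at least as large at $(\log h+\alpha,\beta)$ as at $(\log h,0)$, then
$$|\alpha|+\kappa\|\beta\|_1\le6+2\rho\|\beta\|.\tag{10}$$
For $\kappa>2\rho$ this forces $|\alpha|\le6$ and $\|\beta\|\le6/(\kappa-2\rho)$. By Fatou's lemma $l$ is upper semicontinuous, so the maximum is attained. Moreover $\hat\beta\to0$, and $Ne^{\hat\beta_0}$ stays in $[4We^{-6},4We^{6}]$.

Suppose $Ne^{\hat\beta_0}\to A$ along a subsequence. The penalty is nonnegative and vanishes at $0$, so $l(\hat\beta_0,\hat\beta)\ge l(\log(W/N),0)$. Adding $W\log N$ and discarding the minority sum on the left gives
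$$W\log\big(Ne^{\hat\beta_0}\big)-\mathbb E\Big[N\log\big(1+e^{\hat\beta_0+Z^T\hat\beta}\big)\Big]\ge W\log W-(N+W)\log(1+W/N).$$
The integrand is nonnegative and tends pointwise to $A$. Fatou's lemma yields $W\log A-A\ge W\log W-W$, which holds only for $A=W$. $\square$

Theorem 4 of [7] concerns the subgradient $s$ of $\|\cdot\|_1$ at $\hat\beta$ that appears in the optimality condition $\nabla_\beta l=W\kappa s$. Its printed statement lists the surrounding condition and does not repeat (4). Some integrability has to be understood, however: a Cauchy distribution surrounds every point, yet it makes the integral in (11) diverge for every slope. We assume only a finite mean. This is weaker than (4), and is exactly the condition for the objective to be finite everywhere. The surrounding condition is not needed.

**Theorem 3.** (Theorem 4 in [7], with a rate) *Suppose $\mathbb E\|Z\|<\infty$. Once $\kappa>\|\mathbb EZ\|_\infty$, the unique maximizer of (9) is $(\hat\beta_0,\hat\beta)=(\log(W/N),0)$, and*
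$$-\int(x-\bar x)e^{(x-\bar x)^T\hat\beta}\,dF_0(x)=\frac{W+N}{W}\lambda s+O(1/N).\tag{11}$$

**Proof.** The function $l(\cdot,0)$ has the unique maximizer $b=\log(W/N)$. By (2) and $\sum_i\omega_iz_i=0$,
$$\nabla_\beta l(b,0)=-\frac{WN}{W+N}\,\mathbb EZ.$$
A concave function lies below its tangent plane, so
$$l(\beta_0,\beta)-W\kappa\|\beta\|_1\le l(b,0)-W\big(\kappa-\|\mathbb EZ\|_\infty\big)\|\beta\|_1.$$
Hence $(b,0)$ is the unique maximizer, and $\kappa s=-\frac{N}{W+N}\mathbb EZ$. The left side of (11) is $-\mathbb EZ=\kappa s-\frac{W}{W+N}\mathbb EZ$. $\square$

If $s$ may instead be any subgradient at $\hat\beta$, then $s=-\mathbb EZ/\kappa$ makes (11) exact. The tangent argument is the familiar test for a zero lasso solution; see, for example, [3]. A threshold of this form is derived in [7, Section 3.3] as a consequence of Theorem 4. Proving it first gives that theorem directly.

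#### 3.2.2. Changes for the ridge penalty.

Replace $\|\beta\|_1$ by $\frac12\|\beta\|^2$ in (9). Then (10) becomes
$$|\alpha|+\tfrac12\kappa\|\beta\|^2\le6+2\rho\|\beta\|\le6+\rho^2+\|\beta\|^2.$$
For large $\kappa$ this again bounds $\alpha$ and forces $\beta\to0$. The rest of the proof of Theorem 2 is unchanged, so that theorem holds for the ridge penalty.

Now assume (4). At the maximizer, $a=O(1/N)$ and $\hat\beta$ is bounded, so the right side of (7) is $O(1/N)$, as in (8). Also $\nabla_\beta l=W\kappa\hat\beta$, $Na\to W$, and $\mathbb E[vZ]$ is bounded. Multiplying (7) by $Na/W$ gives
$$-\int(x-\bar x)e^{(x-\bar x)^T\hat\beta}\,dF_0(x)=\frac{W+N}{W}\lambda\hat\beta+o(1).$$
With unit weights this is the ridge result of [7, Section 3.2.2].

## 4. Example: A normal majority class.

The order $1/N$ in Theorem 1 cannot be improved. Let $F_0$ be standard normal, and take one minority observation $\bar x\ne0$ with weight $W$. Then $M(\beta)=e^{\|\beta\|^2/2-\bar x^T\beta}$, and the left side of (6) is $\hat\beta$. Thus $\hat\beta\to\bar x$.

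Since $z_1=0$, the intercept equation and (7) read
$$W=\frac{Wa}{1+a}+Na\,\mathbb E\frac{v}{1+av},\qquad M(\hat\beta)(\hat\beta-\bar x)=a\,\mathbb E\frac{v^2Z}{1+av}.$$
By dominated convergence, the two expectations tend to $M(\bar x)=e^{-\|\bar x\|^2/2}$ and $\nabla M(2\bar x)=\bar x$ respectively. Therefore $Na\to W/M(\bar x)$, and
$$N(\hat\beta-\bar x)\to We^{\|\bar x\|^2}\bar x\ne0.$$

## 5. Conclusion.

The limit theorem for weighted logistic regression follows from the inequality (5) and the identity (7). The inequality replaces the separate arguments for existence, the intercept and the slope, and the identity gives the limit with its sharp rate. The same inequality yields the shrinkage law for an arbitrary majority distribution, while the lasso equation needs only a tangent plane.
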